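# Matching Bandits with Correlated and Adversarial Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the rank-1 matching bandit, $2N$ players are paired at every step, and a pair succeeds when both of its members are available. Existing guarantees assume independent, stationary availabilities. We drop both assumptions, so that the reward matrix has rank 1 at each step while its mean may have full rank. We prove that the minimax regret is of order $NT^{2/3}$, up to a factor $\log^2 N$, for every horizon $T\le N^{3/2}$. The upper bound holds against an adversary, and the lower bound holds for i.i.d. steps. In particular, a near-optimal matching can be learned in $\mathrm{polylog}(N)$ steps, long before most pairs have been tried.

## 1 Introduction

Sentenac et al. (2021) motivate monopartite matching bandits by a gaming app that pairs its $2N$ users every day. A game takes place only if both users of a pair show up, and the app sees only which games took place. If user $i$ shows up with probability $u_i$, independently of everything else, the mean reward matrix is $uu^\top$. Finding the best matching is then a sorting problem, and the regret is nearly linear in $N$.

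Real users are not independent: they share time zones, holidays and friends, and their habits change. The mean reward matrix can then have full rank, and there is nothing to sort. Yet the *realized* reward matrix of each day still has rank 1, since it is the outer product of that day's availability vector with itself. We ask whether this alone gives a linear dependency in $N$.

There is a reason for hope. If the pairs $ij$ and $kl$ both succeed on some day, then $ik$, $il$, $jk$ and $jl$ would have succeeded too. These side observations are hard to use, however. They certify only successes, and the probability of receiving one depends on the hidden availabilities, so importance weights cannot be computed.

We show that the answer is yes, and that the price is a $T^{2/3}$ dependency in the horizon.

### 1.1 Related work

For independent, stationary players, Sentenac et al. (2021) obtain regret $O(N\log(N)\log(T)/\Delta_{\min})$. Gaudel and Rodet (2022) remove the factor $\log N$ and improve the dependency in the gaps. Both rely on a mean of rank 1, as do Katariya et al. (2017). The same "both or nothing" feedback appears in team formation (Johari et al., 2018; Eichhorn et al., 2022), where the hidden types are fixed over time.

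To our knowledge, the best guarantee that applies to our model is the generic one for adversarial semi-bandits. When actions consist of $k$ out of $d$ arms with rewards in $[0,1]$, regret $O(\sqrt{kdT})$ is achievable (Audibert et al., 2014). Here this is $O(N^{3/2}\sqrt T)$, which is vacuous for $T\le N$. Covariance-adaptive algorithms (Degenne and Perchet, 2016; Perrault et al., 2020) still sample every pair. Semi-bandits with side observations (Kocák et al., 2014) need access to an observation graph, which we do not have.

The closest result in spirit is that of Kotłowski and Neu (2019). They show that adversarial matrices of rank 1 reduce the regret of bandit PCA, where the actions are unit vectors.

Our proofs borrow several classical ideas:

- entropic mirror descent over a polytope (Koolen et al., 2010; Audibert et al., 2014);
- the unbiased ratio estimator of survey sampling (Midzuno, 1952);
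- monomer–dimer laws with prescribed marginals and their path-switching coupling (Kahn and Kayll, 1997; van den Berg and Brouwer, 2000);
- leave-one-out orientations (Haussler et al., 1994), used in the spirit of graph containers (Kleitman and Winston, 1982).

### 1.2 Organization of the paper and our contributions

Section 2 defines the model. Sections 3 and 4 treat pair selection and matching selection, and the appendices contain the proofs. The results are as follows.

i) An agent that samples one pair at a time needs $\Omega(N^2)$ samples to find a near-optimal matching (Section 3).

ii) An agent that samples whole matchings needs $\tilde\Theta(\alpha^{-3})$ of them to come within $\alpha N$ of the optimum, for $N^{-1/2}\le\alpha\le c_{\mathfrak u}$, where $c_{\mathfrak u}$ is a small constant (Section 4.1).

iii) Our main result is an algorithm, Witness-Matching, with regret $O(NT^{2/3}\log^2N)$ against any adversary. Up to the logarithmic factor, this is optimal for all $T\le N^{3/2}$ and improves on the generic bound for all $T\le N^3$ (Section 4.2).

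We do not determine the minimax rate for $T\gg N^{3/2}$. The results are statistical: the algorithm evaluates hafnians, and we do not claim that it runs in polynomial time.

## 2 Objectives and problem statement

**Reward model.** There are $n=2N\ge4$ items, forming the set $V$. At step $t$, the environment picks a set $S_t\subseteq V$ of available items. This set may depend on the past, but not on the agent's current randomization. The reward of a pair $e$ is $x_{t,e}=\mathbf 1\{e\subseteq S_t\}$. The agent picks $m_t$ in the set $\mathcal M$ of perfect matchings and observes $x_{t,e}$ for $e\in m_t$.

The environment is *i.i.d.* if the sets $S_t$ are drawn independently from one arbitrary law.

The model includes Bernoulli rewards with means $u_{i,t}u_{j,t}$, for any sequence $u_t\in[0,1]^n$. Indeed, put each $i$ in $S_t$ independently with probability $u_{i,t}$. A constant sequence gives the Bernoulli model of Sentenac et al. (2021).

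**Pure exploration.** We identify matchings with their indicator vectors. In an i.i.d. environment, the agent samples for $\tau$ steps and recommends $\hat m\in\mathcal M$. Its *gap* is
$$\max_{m\in\mathcal M}\mathbb E\langle m-\hat m,\mathbb E x_1\rangle .$$

**Regret minimization.** The regret is
$$R(T)=\max_{m\in\mathcal M}\ \mathbb E\sum_{t=1}^T\langle m-m_t,x_t\rangle .$$

**Notation and constants.** Let $y$ be a vector indexed by pairs and $G$ a set of pairs. We write $y(G)=\sum_{e\in G}y_e$, $y(j,A)=\sum_{i\in A}y_{ij}$ and $y(j)=y(j,V\setminus\{j\})$. The pairs of $G$ inside $A$ form $G[A]$. The items covered by a matching $m$ form $V(m)$, and $A+i=A\cup\{i\}$. The symbol $c_{\mathfrak u}$ stands for a positive universal constant whose value may vary.

## 3 Pair selection problem

Suppose first that the agent observes a single pair of its choice at each step. With a mean of rank 1, it can rank all items by testing them against a good one. With correlated items, no such shortcut exists.

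**Theorem 3.1.** *For every agent that samples at most $N^2/6$ single pairs, there is an i.i.d. environment in which its gap is at least $N/36$.*

The proof is in Appendix B. Any gain must therefore come from comparing the outcomes of different pairs *within one step*.

## 4 Matching selection problem

### 4.1 Pure exploration for matching

**Theorem 4.1 (upper bound).** *For every $\tau\ge1$, there is an agent that samples $\tau$ matchings and has gap at most $c_{\mathfrak u}N\tau^{-1/3}\log^2(2N)$ in every i.i.d. environment.*

This follows from Theorem 4.3 below: run the algorithm with horizon $\tau$ and recommend $m_t$ for a uniformly random $t$.

**Theorem 4.2 (lower bound).** *For every agent that samples $\tau\ge1$ matchings, there is an i.i.d. environment in which its gap is at least*
$$\frac N{432}\min\{\tau^{-1/3},N/\tau\}.$$

The proof, in Appendix B, hides pairs of friends who show up together with a small probability $p$. To notice such a pair, the agent needs the two friends and both of their current partners to be available. This has probability $p^3$.

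Sentenac et al. (2021) observe that, in their model, pair selection and matching selection use comparable numbers of pair observations. Correlations separate the two. To reach gap $N/40$, matching selection uses $O(N\log^6N)$ observations, whereas pair selection needs $\Omega(N^2)$.

### 4.2 Regret minimization

#### 4.2.1 Witness-Matching algorithm

The algorithm runs mirror descent on a fractional perfect matching $P$. Ignore logarithms and let $\epsilon=T^{-1/3}$. We can afford a loss of $\epsilon N$ per step, and we need reward estimates bounded by $\epsilon^{-2}$. Three estimators share this task.

The first uses a few uniformly random pairs to find *witnesses*, which are items known to be available. When an item succeeds, it shares the credit between its actual partner and the witnesses. By symmetry, this estimates the reward of every pair without knowledge of the observation probabilities. The estimate must be truncated on some pairs, but their expected $P$-weight is only $O(\epsilon N)$.

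These pairs may include the whole optimal matching, so they cannot be ignored. Since their weight is small, it suffices to *overestimate* them. The second estimator does so with a random matching whose law is a product over pairs. Given the items that succeeded, the law of their pairing does not depend on $S_t$, which again allows credit to be shared.

The second estimator is truncated too. The key fact is that the available pairs it misses form a graph in which *every* subgraph is sparse. The third estimator rewards a pair of this graph after seeing only one of its two items.

> **Algorithm Sketch: Witness-Matching**
>
> For $t=1,\dots,T$:
> 1. With probability $1-\epsilon$, play a matching with marginals close to $P$, designed for the first or the second estimator.
> 2. Otherwise, play an exploratory matching, designed for the third estimator.
> 3. Update $P$ by mirror descent on the resulting estimate.

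**Theorem 4.3 (upper bound).** *For every horizon $T\ge1$ and every environment, Witness-Matching satisfies*
$$R(T)\le c_{\mathfrak u}\,N\,T^{2/3}\log^2(2N).$$

**Theorem 4.4 (lower bound).** *For every horizon $T\ge1$ and every agent, there is an i.i.d. environment in which*
$$R(T)\ge \frac N{432}\min\{T^{2/3},N\}.$$

The proofs are in Appendices A and B. For $T\le N^{3/2}$, adversarial players are thus no harder than correlated ones, up to the logarithmic factor.

#### 4.2.2 Comparison with an exploration policy

A rate of $T^{2/3}$ often comes from exploring first and then committing. That is not the case here.

**Lemma 4.5.** *Let $T\le N^{3/2}$. An agent that plays uniformly random matchings for a predetermined number of steps, and then commits to one matching, has worst-case regret at least $c_{\mathfrak u}NT^{3/4}$.*

The proof is in Appendix B. By Theorem 4.2, the gap after $T$ steps is of order $NT^{-1/3}$ even when exploration is free. Witness-Matching attains this rate on average while it exploits.

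## A Witness-Matching algorithm

### A.1 Algorithm description and pseudo-code

Set $L=\lceil 6(8+\log n)\rceil$ and
$$\epsilon=\frac{L}{T^{1/3}},\quad \kappa=\frac1{12L^2},\quad \xi=\kappa L,\quad \Delta=100L\epsilon,\quad q=\frac{1-\epsilon}2,\quad \eta=\frac{\epsilon^2}{120L^3}.$$

If $\epsilon>1/8$, any policy satisfies Theorem 4.3, because $R(T)\le NT$. If $T>N^3$, we run the algorithm of Audibert et al. (2014), whose bound $O(N^{3/2}\sqrt T)$ suffices. We therefore assume $4/n\le\epsilon\le1/8$.

We describe one step, with available set $S$, reward vector $x$, and current point $P\in\operatorname{conv}\mathcal M$ with positive entries. A pair is *light* if $P_e<\epsilon^2$ and *heavy* otherwise. It *succeeds* if it lies in $S$. Partial matchings are completed arbitrarily before being played.

An *$h$-probe* of $W\subseteq V$ is a uniformly random sequence of $h$ disjoint ordered pairs in $W$. Its *witnesses* are the first items of its successful pairs.

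**First estimator.** Let $\Pi_0$ be an $\lceil\epsilon n\rceil$-probe of $V$, with witness set $K_0$. Put $B_0=V(\Pi_0)$, so that $|B_0|\le3\epsilon n$. Independently, draw $m^0\in\mathcal M$ with mean $P$.

If $jk\in m^0$ avoids $B_0$ and succeeds, let $A_j=K_0+k$. For all other items $j$, let $A_j=\emptyset$. For $i<j$, define
$$f_{ij}=\frac{\mathbf 1\{i\in A_j,\ P(j,A_j)\ge\epsilon^2\}}{P(j,A_j)},$$
with $0/0=0$. The pairs lost to truncation are
$$\Gamma=\{ij:\ i<j,\ \ i,j\notin B_0,\ \ P(j,K_0+i)<\epsilon^2\}.$$
All of them are light.

**Second estimator.** A *monomer–dimer law* with activities $w_e\ge0$ gives each matching, perfect or not, a probability proportional to the product of its activities. Every interior point of the matching polytope of a graph is the mean of such a law (Wainwright and Jordan, 2008, Theorem 3.3).

Let $M$ be a monomer–dimer matching of heavy pairs with marginals $(1-\epsilon)P_e$. This point is interior, because the polytope contains the box $\prod_{e\text{ heavy}}[0,P_e]$. Put $U=V\setminus V(M)$ and $\rho_i=\Pr(i\in U)$. Writing $P^{\rm light}$ for the restriction of $P$ to light pairs, we have
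$$\rho_i=\epsilon+(1-\epsilon)P^{\rm light}(i)\ \ge\ \max\{\epsilon,P^{\rm light}(i)\}.\tag{1}$$
Define
$$Q_{ij}=\frac{P^{\rm light}_{ij}}{\rho_i\rho_j}\le1,\qquad \chi_{ij}=\frac{\Pr(i,j\in U)}{\rho_i\rho_j},\qquad I=\{e\text{ light}:|\chi_e-1|>\tfrac12\}.$$

A *soft matching $Z$ avoiding $B\subseteq V$* is obtained by drawing $M$, and then drawing $Z$ from the monomer–dimer law on $U\setminus B$ with activities $\kappa Q$. Lemma A.3 extends $Z$ to a matching $\bar Z$ with marginals close to $P$.

Let $H$ be the set of items in the successful pairs of $Z$. Let $\operatorname{haf}(A)$ be the sum of $\prod_{e\in F}P_e$ over the perfect matchings $F$ of $A$ by light pairs, with $\operatorname{haf}(\emptyset)=1$. For light $e\subseteq H$, define
$$r_e(H)=\frac{\operatorname{haf}(H\setminus e)}{\operatorname{haf}(H)},\qquad b_e=r_e(H)\,\mathbf 1\{r_e(H)\le\epsilon^{-2}\}.$$
Put $b_e=0$ for all other pairs. The pairs on which this estimator would be truncated are
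$$C(H)=\{e\text{ light}:\ e\cap H=\emptyset,\ r_e(H\cup e)>\epsilon^{-2}\}.$$

For $l=1,\dots,L$, draw a soft matching $Z_l$ avoiding $B_{l-1}$, each time with a fresh $M$, and put $B_l=B_{l-1}\cup V(Z_l)$. Let $H_l$ and $b^l$ be the associated objects. Set
$$G_0=\Gamma\setminus I,\qquad G_l=\{e\in G_{l-1}\cap C(H_l):\ e\cap B_l=\emptyset\}.$$

**Third estimator.** Let $W=V\setminus B_L$, and let $\Pi_1$ be a $\lfloor|W|/2\rfloor$-probe of $W$ with witness set $K$. For each $A\subseteq V$, fix an orientation of $G_L[A]$ that minimizes the largest $P$-weight leaving an item. Call this minimum $d(A)$. For $ij\in G_L$, define $a_{ij}=a_{j\to i}+a_{i\to j}$, where
$$a_{j\to i}=\frac{\mathbf 1\{i\in K,\text{ and }j\to i\text{ in the orientation of }G_L[K+j]\}}{\epsilon^2+d(K+j)} .$$
Put $a_e=0$ outside $G_L$.

> **Algorithm: Witness-Matching**
>
> Start with $P_e=1/(n-1)$ for all $e$. At each step, draw all the matchings above; none of these draws uses feedback. Then choose a mode independently.
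>
> - **Mode 1** (probability $q$). Play $\Pi_0$ and the pairs of $m^0$ that avoid $B_0$. Set $g=\mathbf 1_I+f/q$.
> - **Mode 2** (probability $q$). Draw $l$ uniformly in $\{1,\dots,L\}$. Play $\Pi_0$ and the pairs of $\bar Z_l$ that avoid $B_0$. Set $g=\mathbf 1_I+\frac{4L}{\kappa q}\mathbf 1_{G_0}b^l$.
> - **Mode 3** (probability $\epsilon$). Play $\Pi_0,Z_1,\dots,Z_L,\Pi_1$. Set $g=\mathbf 1_I+\frac{48\Delta}{\epsilon}a$.
>
> Replace $P$ by the projection of $(P_ee^{\eta g_e})_e$ onto $\operatorname{conv}\mathcal M$ in unnormalized relative entropy.

Products of vectors are taken entrywise. In each mode, the played pairs are disjoint and their outcomes determine $g$. The projection keeps all entries positive.

### A.2 Proof of the upper bound

We state four lemmas, deduce Theorem 4.3, and then prove the lemmas. Until Step 4, $P$ and $S$ are fixed and expectations are over the agent's randomization in one step.

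**Lemma A.1 (first estimator).** *For every pair $e$,*
$$\mathbb Ef_e=x_e\Pr(e\cap B_0=\emptyset,\ e\notin\Gamma).$$
*Moreover, $\mathbb E\langle P,f^2\rangle\le6n/\epsilon$ and $\mathbb E\,P(\Gamma[S])\le6\epsilon n$.*

**Lemma A.2 (second estimator).** *We have $P(I)\le2\epsilon n$. For every $B$, a soft matching $Z$ avoiding $B$ has the following properties.*

*(a) Each item is covered by $Z$ with probability at most $\xi$.*

*(b) For light $e\notin I$, $\mathbb Eb_e\le2\kappa x_e$. If also $e\subseteq S\setminus B$, then*
$$\Pr(e\notin C(H))\le\xi+\tfrac2\kappa\mathbb Eb_e.$$

*(c) If $A\subseteq S\setminus B$ and $G$ is a set of light pairs inside $A$, disjoint from $I$, then*
$$\mathbb E\,P(G\cap C(H))\le\xi P(G)+11L\epsilon|A|.$$

**Lemma A.3 (completion).** *For every $B$, a soft matching $Z$ avoiding $B$ can be extended, without knowing $S$, to a random matching $\bar Z$ with*
$$\mathbb E\langle\bar Z,x\rangle\ge\langle P,x\rangle-19\epsilon n.$$

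**Lemma A.4 (third estimator).** *We always have $a_e\le2\epsilon^{-2}$ and $\langle P,a\rangle\le n$. Condition on $W$ and $G_L$. If $d(S)\le\Delta$ and $|S\cap W|\ge\epsilon n$, then $\mathbb Ea_e\ge1/(24\Delta)$ for every $e\in G_L[S]$.*

**Proof of Theorem 4.3.** Averaging over the modes gives $\mathbb Eg=\mathbf 1_I+\mathbb Ef+\beta$, where
$$\beta=\frac4\kappa\sum_{l=1}^L\mathbb E[\mathbf 1_{G_0}b^l]+48\Delta\,\mathbb Ea .$$

*Step 1: the graph $G_L[S]$ is sparse.* Condition on $\Pi_0$. Let $J_l$ be the largest subset of $S$ in which every item has $P$-weighted degree greater than $\Delta$ in $G_l[J_l]$. It exists because this property is closed under unions. Put $\omega_l=P(G_l[J_l])$, so that $\omega_l\ge\Delta|J_l|/2$.

We have $J_l\subseteq J_{l-1}\subseteq S\setminus B_{l-1}$ and $G_l[J_l]\subseteq G_{l-1}[J_{l-1}]\cap C(H_l)$. Lemma A.2(c) therefore gives
$$\mathbb E[\omega_l\mid \Pi_0,Z_1,\dots,Z_{l-1}]\le\Big(\xi+\frac{22L\epsilon}\Delta\Big)\omega_{l-1}\le\frac{\omega_{l-1}}3 .$$
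Since $\omega_0\le N$, Markov's inequality shows that $J_L\ne\emptyset$ with probability at most $3^{-L}n/\Delta\le1/4$.

If $J_L=\emptyset$, we can delete the items of $S$ one at a time, each having degree at most $\Delta$ in what remains of $G_L[S]$. Orient each pair away from the item deleted first. This proves
$$\Pr(d(S)>\Delta\mid\Pi_0)\le1/4.\tag{2}$$

*Step 2: no matching is much underestimated.* Still conditioning on $\Pi_0$, let $e\in G_0[S]$. If $e\notin G_L$, then either $e$ meets some $Z_l$, or for some $l$ it avoids $B_{l-1}$ and is not in $C(H_l)$. By Lemma A.2(a,b),
$$\Pr(e\notin G_L\mid\Pi_0)\le3L\xi+\frac2\kappa\sum_l\mathbb E[b^l_e\mid\Pi_0].$$
Since $3L\xi=1/4$, combining this with (2) gives
$$1\le2\Pr(e\in G_L,\ d(S)\le\Delta\mid\Pi_0)+\frac4\kappa\sum_l\mathbb E[b^l_e\mid\Pi_0].\tag{3}$$

Fix $m\in\mathcal M$. When $d(S)\le\Delta$, we have
$$|m\cap G_L[S]|\le\frac{\epsilon n}2+24\Delta\,\langle m,\mathbb E[a\mid W,G_L]\rangle .$$
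The first term suffices if $|S\cap W|<\epsilon n$, and Lemma A.4 applies otherwise.

Sum (3) over $e\in m\cap G_0[S]$ and take expectations. This yields $\mathbb E|m\cap G_0[S]|\le\epsilon n+\langle m,\beta\rangle$. At most $3\epsilon n$ pairs of $m$ meet $B_0$, and $\Gamma\subseteq G_0\cup I$. Lemma A.1 now gives
$$\langle m,x\rangle\le3\epsilon n+\langle m,\mathbb Ef\rangle+\mathbb E|m\cap\Gamma[S]|\le\langle m,\mathbb Eg\rangle+4\epsilon n.\tag{4}$$

*Step 3: overestimation is cheap.* Lemmas A.1, A.2 and A.4 give
$$\langle P,\mathbf 1_I+\beta\rangle\le2\epsilon n+8L\,\mathbb E\,P(\Gamma[S])+48\Delta n\le c_{\mathfrak u}L\epsilon n.\tag{5}$$
Compared with $\langle P,x\rangle$, the played matching loses in expectation at most $3\epsilon n$ in Mode 1, $22\epsilon n$ in Mode 2 (Lemma A.3), and $N$ in Mode 3. Mode 3 has probability $\epsilon$. Since $\mathbb Ef\le x$, inequalities (4) and (5) imply
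$$\mathbb E\langle m-m_t,x\rangle\le\langle m-P,\mathbb Eg\rangle+c_{\mathfrak u}L\epsilon n.\tag{6}$$

From the definitions and $L\ge48$, we have $0\le g_e\le120L^3\epsilon^{-2}=1/\eta$. Split $g$ into the term $f/q$ of Mode 1 and the rest. The rest is nonnegative, is at most $1/\eta$, and has mean $\mathbf 1_I+\beta$. Hence
$$\eta\,\mathbb E\langle P,g^2\rangle\le\frac{2\eta}q\cdot\frac{6n}\epsilon+2\langle P,\mathbf 1_I+\beta\rangle\le c_{\mathfrak u}L\epsilon n.\tag{7}$$

*Step 4: mirror descent.* Let $\mathrm{KL}(y\|z)=\sum_e(y_e\log(y_e/z_e)-y_e+z_e)$. Projection onto $\operatorname{conv}\mathcal M$ does not increase $\mathrm{KL}(m\|\cdot)$, and $e^z\le1+z+z^2$ on $[0,1]$. Thus
$$\mathrm{KL}(m\|P_{t+1})-\mathrm{KL}(m\|P_t)\le-\eta\langle m-P_t,g_t\rangle+\eta^2\langle P_t,g_t^2\rangle .$$
Sum over $t$, use $\mathrm{KL}(m\|P_1)\le N\log n$, and apply (6) and (7) conditionally on the past and on $S_t$. We obtain
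$$R(T)\le\frac{N\log n}\eta+c_{\mathfrak u}L\epsilon nT\le c_{\mathfrak u}\,nL^2T^{2/3}.\qquad\square$$

#### A.2.1 Proof of Lemma A.1

Let $s=|S|$. The estimator vanishes on pairs not contained in $S$, so assume $s\ge2$. Fix $j\in S$ and a nonempty set $A\subseteq S\setminus\{j\}$. The law of the probe is invariant under permutations of $S$, so
$$\pi_j(A)=\Pr(K_0=A\setminus\{k\},\ j,k\notin B_0)$$
has the same value for all $k\in A$. Summing over the partner of $j$ in $m^0$ gives
$$\Pr(A_j=A)=P(j,A)\pi_j(A).$$
For $i\in S$ with $i<j$, it follows that
$$\mathbb Ef_{ij}=\sum_{A\ni i}\pi_j(A)\mathbf 1\{P(j,A)\ge\epsilon^2\}.$$
Taking $k=i$ in the definition of $\pi_j$ proves the first claim. In the same way,
$$\Pr(ij\in\Gamma)=\sum_{A\ni i}\pi_j(A)\mathbf 1\{P(j,A)<\epsilon^2\}.$$

Let $\Sigma=\sum_{j\in S}\sum_A\pi_j(A)$. The last identity gives $\mathbb E\,P(\Gamma[S])\le\epsilon^2\Sigma$. Also, $\sum_{i<j}P_{ij}f_{ij}^2\le1/P(j,A_j)$ whenever $A_j\neq\emptyset$, so $\mathbb E\langle P,f^2\rangle\le\Sigma$.

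Writing $\pi_j(A)$ as an average over $k\in A$ shows that
$$\Sigma\le s(s-1)\,\mathbb E\frac1{|K_0|+1}.$$
The variable $|K_0|$ has mean $\mu\ge\epsilon s(s-1)/n$. Its variance is at most $\mu$, because the successes of two probe pairs are nonpositively correlated. By Chebyshev's inequality,
$$\mathbb E\frac1{|K_0|+1}\le\frac2\mu+\Pr(|K_0|<\mu/2)\le\frac6\mu.$$
Therefore $\Sigma\le6n/\epsilon$. $\square$

#### A.2.2 Two facts on monomer–dimer laws

In this subsection, $O$ is the uncovered set of an arbitrary monomer–dimer matching. We write $O_i=\mathbf 1\{i\in O\}$ and $o_i=\mathbb EO_i$.

**Lemma A.5.** *For every $i$, the law of $O$ and its conditional law given $i\in O$ can be coupled so that the two sets differ in at most two items. Consequently,*
$$\sum_j|\mathrm{Cov}(O_i,O_j)|\le2o_i.$$

*Proof.* Draw $F$ from the law, and draw $F'$ independently from the law conditioned to miss $i$. The component $\gamma$ of $i$ in $F\triangle F'$ is a possibly empty path starting at $i$.

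The map $(F,F')\mapsto(F'\triangle\gamma,F\triangle\gamma)$ is an involution on such couples, and it preserves the product of the weights. So $F\triangle\gamma$ has the law of $F'$. It covers the same items as $F$, except at the ends of $\gamma$.

The second claim follows from $\mathrm{Cov}(O_i,O_j)=o_i(\Pr(j\in O\mid i\in O)-o_j)$. $\square$

**Lemma A.6.** *Let $y\ge0$ satisfy $y(i)\le o_i$ and $y_{ij}\le\lambda_i\lambda_j$, where $0\le\lambda_i\le2o_i$. Put*
$$\tilde y_{ij}=\frac{y_{ij}O_iO_j}{o_io_j},\qquad y'_{ij}=\frac{\tilde y_{ij}}{\max\{1,\tilde y(i),\tilde y(j)\}}.$$
*Then $y'(i)\le1$ for all $i$, and $\mathbb E\langle y',x\rangle\ge\langle y,x\rangle-8\sum_i\lambda_i$.*

*Proof.* The degree bound is immediate. Since $y_{ij}/o_j\le2\lambda_i$, Lemma A.5 gives
$$\sum_e|\mathbb E\tilde y_e-y_e|=\frac12\sum_i\sum_{j\ne i}\frac{y_{ij}}{o_j}\,\frac{|\mathrm{Cov}(O_i,O_j)|}{o_i}\le2\sum_i\lambda_i .$$

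Passing from $\tilde y$ to $y'$ removes weight at most $\sum_i(\tilde y(i)-1)_+$. Let $X_i=\sum_{j\neq i}y_{ij}O_j/o_j$, which has mean $y(i)\le o_i$. By the coupling,
$$\mathbb E(\tilde y(i)-1)_+=\mathbb E[(X_i-o_i)_+\mid i\in O]\le4\lambda_i+\sqrt{\mathrm{Var}X_i}.$$
The covariance bound gives
$$\mathrm{Var}X_i\le2\sum_j\frac{y_{ij}^2}{o_j}\le2\lambda_i\sum_j\frac{y_{ij}\lambda_j}{o_j}.$$
By Cauchy–Schwarz and $y(j)\le o_j$, we get $\sum_i\sqrt{\mathrm{Var}X_i}\le\sqrt2\sum_i\lambda_i$. Finally, $2+4+\sqrt2\le8$. $\square$

#### A.2.3 Proof of Lemma A.2

*The set $I$.* By (1), $P^{\rm light}_{ij}/\rho_j\le\epsilon$. Lemma A.5, applied to $U$, gives
$$P(I)\le2\sum_{e\text{ light}}P_e|\chi_e-1|\le\sum_i\frac{\epsilon}{\rho_i}\sum_j|\mathrm{Cov}(\mathbf 1_{i\in U},\mathbf 1_{j\in U})|\le2\epsilon n.$$

*Part (a).* Let $D_v=\sum_{j\in U\setminus\{v\}}Q_{vj}$ and $D=\max_{v\in V}D_v$. By (1), $\mathbb ED_v\le1$. Put $\phi(z)=\mathbb Ee^{zD_v}$ for $z\ge0$. Since $Q\le1$, Lemma A.5 gives
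$$\phi'(z)=\sum_jQ_{vj}\rho_j\,\mathbb E[e^{zD_v}\mid j\in U]\le e^{2z}\phi(z).$$
Thus $\phi(1)\le e^4$, and
$$\mathbb Ee^D\le e^4n,\qquad \mathbb ED\le4+\log n.\tag{8}$$
Under a monomer–dimer law, the probability of a pair is at most its activity. Hence $\Pr(v\in V(Z))\le\kappa\,\mathbb ED\le\xi$.

*Removing one pair.* Let $e\subseteq S\setminus B$ be light, and let $\mathcal A$ be any family of sets. Given $U\supseteq e$, deleting $e$ is a bijection from the matchings that contain $e$ to those that miss both of its items. It divides probabilities by $\kappa Q_e$. Therefore
$$\Pr(e\in Z,\ H\setminus e\in\mathcal A)=\kappa P_e\chi_e\,\Pr(e\cap V(Z)=\emptyset,\ H\in\mathcal A\mid e\subseteq U).\tag{9}$$

We compare the last probability with $\Pr(H\in\mathcal A)$. A monomer–dimer law conditioned to miss an item is again a monomer–dimer law. Two uses of Lemma A.5 thus couple $U$ with a set $U'$, distributed as $U$ given $e\subseteq U$, so that $|U\triangle U'|\le4$.

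Given $U$ and $U'$, consider the monomer–dimer law on $(U\cup U')\setminus B$ with activities $\kappa Q$. It covers each item with probability at most $\kappa(D+4)$. Conditioning it to miss $U'\setminus U$, or to miss $U\setminus U'$, gives the law of $Z$ associated with $U$, or with $U'$. These two laws are therefore within total variation distance $4\kappa(D+4)$. Under the second one, $Z$ meets $e$ with probability at most $2\kappa(D+4)$.

By (8), $6\kappa(\mathbb ED+4)\le\xi$. For $e\notin I$, identity (9) now gives
$$\Pr(e\in Z,\ H\setminus e\in\mathcal A)\ge\frac{\kappa P_e}2\big(\Pr(H\in\mathcal A)-\xi\big).\tag{10}$$

*Part (b).* Condition on $U$, on $H$ and on the unsuccessful pairs of $Z$. Every perfect matching $F$ of $H$ by light pairs is a possible set of successful pairs. Its weight is $\prod_{e\in F}P_e$ times a factor that depends only on $H$. Thus, for light $e\subseteq H$,
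$$\theta_e(H):=\Pr(e\in Z\mid H)=P_e\,r_e(H).$$
These numbers sum to 1 at each item of $H$.

The estimator $b_e$ vanishes unless $e\subseteq S\setminus B$. In that case,
$$P_e\,\mathbb Eb_e=\Pr\big(e\in Z,\ e\notin C(H\setminus e)\big).$$
The two bounds follow from (9) and (10).

*Part (c).* Let $Y$ be the number of pairs $e\in Z$ inside $A$ with $r_e(H)>\epsilon^{-2}$. Then $2^Y$ counts the sets $F$ of such pairs. Given $U$, write $Z=Z'\cup F$ as a disjoint union. Its probability is $\Pr(Z=Z'\mid U)\prod_{e\in F}\kappa Q_e$.

Fix $Z'$ and the set $X=V(F)\subseteq A\cap U$. Since $A\subseteq S$, these two objects determine $H$, however $F$ pairs the items of $X$. Each $e\in F$ satisfies $P_e\le\epsilon^2\theta_e(H)$. Summing over the possible $F$ gives
$$\sum_F\prod_{e\in F}\kappa Q_e\le\Big(\prod_{v\in X}\frac{\epsilon\sqrt\kappa}{\rho_v}\Big)\sum_F\prod_{e\in F}\theta_e(H)\le\prod_{v\in X}\frac{\epsilon\sqrt\kappa}{\rho_v}.$$
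The last step is an induction on $|X|$: sum over the partner of one item, and use that $\theta$ has degrees at most 1.

Summing over $Z'$ and $X$ yields
$$\mathbb E[2^Y\mid U]\le\prod_{v\in A\cap U}\Big(1+\frac{\epsilon\sqrt\kappa}{\rho_v}\Big).$$
Take logarithms, apply Jensen's inequality, and average over $U$. This gives $\mathbb EY\le\epsilon\sqrt\kappa\,|A|/\log2$.

On the other hand, (10) gives
$$\mathbb EY\ge\sum_{e\in G}\Pr\big(e\in Z,\ e\in C(H\setminus e)\big)\ge\frac\kappa2\Big(\mathbb E\,P(G\cap C(H))-\xi P(G)\Big).$$
The claim follows because $2/(\sqrt\kappa\log2)\le11L$. $\square$

#### A.2.4 Proof of Lemma A.3

We take $\bar Z=M\cup Z\cup F$ for a suitable matching $F$ of $U\setminus V(Z)$. The matching $M$ earns the heavy part of $\langle P,x\rangle$, up to $\epsilon N$.

Apply Lemma A.6 to $O=U$, $y=P^{\rm light}$ and $\lambda_i=\epsilon$, as (1) allows. We get a vector $y'$ supported in $U$, with degrees at most 1 and
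$$\mathbb E\langle y',x\rangle\ge\langle P^{\rm light},x\rangle-8\epsilon n.$$
For $e\subseteq U$, it satisfies $Q_e/\max\{1,D\}\le y'_e\le Q_e$.

If $D>1/(2\kappa)$, take $F=\emptyset$. By (8), this happens with probability at most $e^{4-6L^2}n\le\epsilon$, so it costs at most $\epsilon N$.

Otherwise, condition on $U$ and put $z_e=\Pr(e\in Z\mid U)\le\kappa Q_e$. Then $z\le y'$ and $o_i:=1-z(i)\ge1/2$. Apply Lemma A.6 again, on the item set $U$, with
$$O=U\setminus V(Z),\qquad y=y'-z,\qquad\lambda_i=\epsilon/\rho_i\le1 .$$
We get a vector $y''$ supported in $O$, with degrees at most 1 and $y''_{ij}\le4\lambda_i\lambda_j$, such that
$$\mathbb E[\langle Z+y'',x\rangle\mid U]\ge\langle y',x\rangle-8\sum_{i\in U}\lambda_i.$$

Put $\nu_i=\min\{1,2\lambda_i\}$, and multiply each $y''_{ij}$ by $(1-\nu_i)(1-\nu_j)$. This removes weight at most $2\sum_{i\in U}\lambda_i$. Consider the remaining weight inside an odd set $X\subseteq O$ with $|X|\ge3$.

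- If $\sum_{i\in X}\nu_i\ge1$, it is at most $\frac12\sum_{i\in X}(1-\nu_i)\le(|X|-1)/2$.
- Otherwise $\nu_i=2\lambda_i$ on $X$, and it is at most $\frac12(\sum_{i\in X}\nu_i)^2\le\frac12$.

By Edmonds (1965), a nonnegative vector with degrees at most 1, and weight at most $(|X|-1)/2$ inside every odd set $X$, is the mean of a random matching. Let $F$ be this matching.

Since $\mathbb E\sum_{i\in U}\lambda_i=\epsilon n$, the total loss is at most $\epsilon N+8\epsilon n+\epsilon N+10\epsilon n=19\epsilon n$. $\square$

#### A.2.5 Proof of Lemma A.4

The bound on $a_e$ is immediate. For each $j$, the definition of $d$ gives $\sum_iP_{ij}a_{j\to i}\le1$. Hence $\langle P,a\rangle\le n$.

Fix $ij\in G_L[S]$ and put $K^+=K+i+j$. Exchanging $i$ and $j$ preserves the law of $K$ and leaves $K^+$ unchanged. So $(\mathbf 1\{i\in K\},K^+)$ and $(\mathbf 1\{j\in K\},K^+)$ have the same law. The pair $ij$ has exactly one direction in the orientation of $G_L[K^+]$. Therefore
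$$\mathbb Ea_{ij}=\mathbb E\,\frac{\mathbf 1\{i\in K\}}{\epsilon^2+d(K^+)}.\tag{11}$$

Let $w=|W|$, $s=|S\cap W|\ge4$ and $\delta=s/w\ge\epsilon$. Then
$$\Pr(i\in K)=\frac{\lfloor w/2\rfloor}w\cdot\frac{s-1}{w-1}\ge\frac\delta4.$$
Also, $\Pr(X\subseteq K)\le\delta^{|X|}$ for every $X\subseteq S\cap W$. Indeed, if the items of $X$ are all first items, their partners are drawn without replacement from $W\setminus X$, where the available fraction is at most $\delta$.

Fix an orientation of $G_L[S]$ with outgoing weights at most $\Delta$. Let $\sigma_v$ be the weight leaving $v$ towards $K$. All pairs are light, and $e^z\le1+2z$ on $[0,1]$. Expanding the product below therefore gives
$$\mathbb Ee^{\sigma_v/\epsilon^2}\le\mathbb E\prod_{k:\,v\to k}\Big(1+\frac{2P_{vk}}{\epsilon^2}\mathbf 1\{k\in K\}\Big)\le e^{2\delta\Delta/\epsilon^2}.$$
Outside an event of probability $ne^{-L}\le\delta/8$, every $\sigma_v$ is thus at most $2\delta\Delta+L\epsilon^2$. In that case, restricting the orientation to $K^+$ shows that
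$$\epsilon^2+d(K^+)\le2\delta\Delta+(L+3)\epsilon^2\le3\delta\Delta .$$
By (11), $\mathbb Ea_{ij}\ge(\delta/4-\delta/8)/(3\delta\Delta)=1/(24\Delta)$. $\square$

## B Proofs of the lower bounds

### B.1 The hidden pairs environment

Let $k=\lfloor N/2\rfloor\ge N/3$, and draw disjoint *hidden pairs* $e_1,\dots,e_k$ uniformly at random. A *unit* is either a hidden pair or an item outside all hidden pairs. At every step, each unit is available independently with probability $p\le1/2$.

A hidden pair has mean reward $p$, and every other pair has mean reward $p^2$. A perfect matching therefore loses at least $p/2$ for each hidden pair that it misses. By symmetry, if a random matching $\hat m$ satisfies
$$\Pr(e_1\in\hat m)\le2/3,\tag{12}$$
then its gap, averaged over the hidden pairs, is at least $kp/6\ge Np/18$.

In the *null environment*, the two items of $e_1$ are separate units. Write $\Pr_0$ for probabilities in it. Given $e_2,\dots,e_k$, the pair $e_1$ is uniform among the pairs of a set of at least $N+2$ items, and it is independent of the null trajectory. Any matching $m$ computed from that trajectory and from $e_2,\dots,e_k$ thus satisfies
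$$\Pr\nolimits_0(e_1\in m)\le\frac1{N+1}\le\frac13 .\tag{13}$$
To prove (12), it suffices to couple the true and null trajectories so that they differ with probability at most $1/3$. We give both the same agent randomization and the same availabilities outside $e_1$.

### B.2 Proof of Theorem 3.1

Take $p=1/2$. Unless the sampled pair is $e_1$, its outcome involves at most one item of $e_1$. It then has the same law in both environments and can be coupled exactly.

At each step, the null trajectory samples $e_1$ with probability at most $1/\binom{N+2}2\le2/N^2$. Over $N^2/6$ steps, the coupling fails with probability at most $1/3$. So (12) holds, and some choice of hidden pairs gives a gap of at least $N/36$. $\square$

### B.3 Proof of Theorems 4.2 and 4.4

Call step $t$ *critical* if $e_1\in m_t$, or if the partners of both items of $e_1$ are available. This event is determined by $m_t$ and by the availabilities outside $e_1$.

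At a non-critical step, the feedback depends on at most one item of $e_1$, and can be coupled exactly. At a critical step, both items are unavailable with probability at least $1-2p$ in each environment. The coupling then fails with probability at most $2p$.

The two partners form a hidden pair only if $e_1$ belongs to the image of $\{e_2,\dots,e_k\}$ under the partner map of $m_t$, or to $m_t$ itself. That image is a matching. In all other cases, the partners lie in different units. Two uses of (13) give
$$\Pr\nolimits_0(t\text{ is critical})\le p^2+2/N.$$

Take $p=\min\{\tau^{-1/3}/3,\ N/(24\tau)\}$. The trajectories differ within $\tau$ steps with probability at most
$$2p\tau\Big(p^2+\frac2N\Big)\le\frac2{27}+\frac16<\frac13 .$$
So (12) holds for every matching computed from at most $\tau$ steps. Its average gap is at least
$$\frac{Np}{18}\ge\frac N{432}\min\{\tau^{-1/3},N/\tau\}.$$
This proves Theorem 4.2.

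For Theorem 4.4, take $\tau=T$, apply this bound to each $m_t$, and sum over $t$. Then fix hidden pairs for which the regret is at least its average. $\square$

### B.4 Proof of Lemma 4.5

Let $T_0$ be the number of exploration steps.

If $T_0\ge T^{3/4}/2$, let $S_t$ be one fixed set of $N$ items. A uniform matching earns at most $N/4$ in expectation, and the best matching earns $\lfloor N/2\rfloor\ge N/3$. The regret is at least $NT_0/12$.

Otherwise, apply Theorem 4.2 with $\tau=\max\{1,T_0\}$, which is at most $T^{3/4}\le N^{3/2}$. The chosen matching has gap at least $NT^{-1/4}/432$, and it is played for at least $T/2$ steps. $\square$
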